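\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\SGNN}{S\textsuperscript{2}GNN}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\vv}{\bm{v}}
\newcommand{\cut}{\lambda_{\mathrm{cut}}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\err}{\operatorname{err}}

\title{Spatio-Spectral Approximation Bounds from a Path Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatio-Spectral Graph Neural Networks (\SGNN s) add a filter on a band of low frequencies to polynomial message passing. Geisler et al.\ showed that they approximate a target filter at rate $p^{-r}$ in the polynomial order $p$ whenever the target has $r$ continuous derivatives outside the band, and extended this to deep ReLU networks. Their proof quotes Jackson's theorem, which carries all of the analytic difficulty. We give a short proof that quotes no approximation theory. We apply the target function to the halved adjacency matrix of a path and evaluate the resulting quadratic form at a plane wave with a triangular window. The value is the required polynomial, and its error follows from Cauchy--Schwarz. No integral or Fourier series occurs. We also shorten the network construction, repair it for odd $p$, and obtain explicit bounds that hold on all graphs.
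\end{abstract}

\section{Introduction}\label{sec:intro}

A polynomial graph filter of order $p$ moves information by at most $p$ hops, and it needs a large $p$ to follow a frequency response that changes abruptly. The \SGNN s of \citet{geisler2024} therefore handle the frequencies up to a cutoff $\cut$ with a separate, freely parametrized filter. Their main theoretical result says that the approximation error then depends only on the smoothness of the target \emph{above} the cutoff. This is their Theorem~4, whose general form for deep networks is in their Appendix~F.4.

The original proof has two parts: Jackson's theorem supplies a good polynomial, and an explicit network realizes it. The first part cannot be bypassed. Every $\lambda\in[0,2]$ is an eigenvalue of some graph Laplacian (\S\,\ref{app:lower}), so Theorem~4 implies Jackson's inequality, up to the constant. A simpler proof thus has to reach this inequality more directly.

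\textbf{We obtain the polynomial from a graph filter.} Let $\mB$ be half the adjacency matrix of a path. A windowed plane wave $\vv$ of frequency $\theta$ is almost an eigenvector of $\mB$, with eigenvalue $x=\cos\theta$. Hence
\begin{equation}\label{eq:idea}
  q(x)=\frac{\vv^*f(\mB)\,\vv}{\vv^*\vv}
\end{equation}
is close to $f(x)$. The denominator does not depend on $\theta$, and the numerator is a combination of cosines, so $q$ is a polynomial in $x$ (\S\,\ref{sec:path}).

\textbf{The full theorem follows in a few lines.} We prove the linear case (\S\,\ref{sec:linear}) and the case of deep ReLU networks (\S\,\ref{sec:deep}). For the latter, we prescribe the response of each layer on the band separately, so the layers never have to compensate for one another. We add a short proof of the accompanying lower bound for purely spatial filters (\S\,\ref{sec:lower}). Beyond elementary calculus, the argument uses only the spectral theorem for symmetric matrices and the factorization of real polynomials.

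\section{Background}\label{sec:background}

\textbf{Graph filters.} Graphs are finite and undirected, with nonnegative edge weights and positive degrees. The normalized Laplacian $\mL=\mI-\bm{D}^{-1/2}\mA\bm{D}^{-1/2}$ has its spectrum in $[0,2]$. A \emph{filter} is any function $h\colon[0,2]\to\R$. It acts on node features by $\mX\mapsto h(\mL)\mX$, where $h(\mL)$ arises by applying $h$ to the eigenvalues. Sums and products of filters correspond to sums and products of these matrices. On every graph and for every weight matrix $\mW$,
\begin{equation}\label{eq:norm}
  \|h(\mL)\mX\mW\|_\Fr\le\|h\|_\infty\,\|\mW\|_2\,\|\mX\|_\Fr .
\end{equation}

\textbf{Networks.} Fix $\cut\in[0,2)$, call $[0,\cut]$ the \emph{band}, and put $J=[\cut,2]$. A \emph{spectral filter} is any filter that vanishes outside the band. With the ReLU $\sigma$, an \SGNN{} layer of order $p$ is a map
\begin{equation}\label{eq:layer}
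  \mH\mapsto s(\mL)\mH\mW_{\mathrm{spec}}+\sigma\big(q(\mL)\mH\mW_{\mathrm{spat}}\big),
\end{equation}
where $s$ is a spectral filter and $q$ is a real polynomial of degree at most $p$. The target is an \emph{idealized GNN} (IGNN) with $L$ layers and unrestricted filters $\hat g^{(l)}$:
\[
  \mH^{(0)}=\mX,\qquad \mH^{(l)}=\sigma\big(\hat g^{(l)}(\mL)\mH^{(l-1)}\mW^{(l)}\big),\quad 1\le l\le L .
\]
This is the setting of the proof of \citet{geisler2024}. Variants are covered in \S\,\ref{app:remarks}.

\textbf{Best approximation.} For continuous $f\colon J\to\R$, let $E_N(f)$ be the uniform distance on $J$ from $f$ to the real polynomials of degree at most $N$. This space has finite dimension, so the distance is attained. For a filter, $E_N$ refers to its restriction to $J$. Throughout, $r\ge0$ is an integer.

\section{Method}\label{sec:method}

We first construct polynomials and then place them in networks. The proofs are collected in \S\,\ref{app:proofs}.

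\subsection{A Path Graph Yields Jackson's Inequality}\label{sec:path}

\textbf{The window determines the rate.} On the path with vertices $|j|<k$, consider the wave $v_j=(k-|j|)e^{\mathrm{i}j\theta}$. Neighboring amplitudes differ by one, so each entry of $(\mB-\cos\theta\,\mI)\vv$ has modulus at most one. The entries of $\vv$ itself have modulus about $k/2$ on average. The relative residual is therefore of order $1/k$, while the polynomial in \eqref{eq:idea} has degree at most $2k-2$.

\begin{lemma}\label{lem:path}
Let $f\colon[-1,1]\to\R$ be $K$-Lipschitz and $N\ge0$. There is a real polynomial $q$ of degree at most $N$ with $|q-f|\le 4K/(N+1)$ on $[-1,1]$.
\end{lemma}

\textbf{Higher smoothness comes from iteration.} The classical reduction from $f$ to $f'$ gains a factor of order $1/N$ per derivative.

\begin{lemma}\label{lem:iterate}
For $f\in C^r(J)$ and $N\ge r$,
\[
  E_N(f)\le\Big(\frac{11}{N+1}\Big)^{r}E_{N-r}\big(f^{(r)}\big).
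\]
The last factor is at most $\max_J|f^{(r)}|$ and tends to zero as $N\to\infty$.
\end{lemma}

\subsection{Only Smoothness Above the Cutoff Matters}\label{sec:linear}

Without nonlinearities and feature transformations, a layer is the filter $s+q$. We fit $q$ on $J$ and let $s$ cancel the error on the band. This gives the main theorem in its linear form.

\begin{theorem}[{\citealp[Theorem~4]{geisler2024}}]\label{thm:linear}
Let $\hat g$ be a filter whose restriction to $J$ is $C^r$, with $|\hat g^{(r)}|\le K$ on $J$. For each $p\ge r$ there are a polynomial $q$ of degree at most $p$ and a spectral filter $s$ such that, for every graph and every signal $\mX$,
\[
  \|(s+q-\hat g)(\mL)\mX\|_\Fr\le 11^r K\,(p+1)^{-r}\,\|\mX\|_\Fr .
\]
\end{theorem}

\subsection{Deep ReLU Networks Inherit the Rate}\label{sec:deep}

We spend $m+1$ layers on each IGNN layer. Outside the band, the first $m$ layers apply the factors of one polynomial. On the band, the first layer applies the target filter and the next $m-1$ apply the identity. The last layer supplies the activation.

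\begin{theorem}[{General form; \citealp[Appendix~F.4]{geisler2024}}]\label{thm:deep}
Consider an $L$-layer IGNN with $\|\hat g^{(l)}\|_\infty\le G$ and $\|\mW^{(l)}\|_2\le W$ for all $l$. Suppose that the restriction of each $\hat g^{(l)}$ to $J$ is $C^r$, with $r$-th derivative bounded by $K$ in absolute value. For $p\ge2$ and $m\ge1$, put
\[
  N=2m\lfloor p/2\rfloor,\qquad \varepsilon=\max_l E_N\big(\hat g^{(l)}\big).
\]
There is an \SGNN{} of order $p$ with $(m+1)L$ layers such that
\begin{equation}\label{eq:deep}
  \err_{m,p}:=\sup_{\gG}\,\sup_{\mX\ne0}
  \frac{\|\text{\upshape\SGNN}_{\gG}(\mX)-\mathrm{IGNN}_{\gG}(\mX)\|_\Fr}{\|\mX\|_\Fr}
  \le W^L\big[(G+\varepsilon)^L-G^L\big].
\end{equation}
Here $\varepsilon\le17^rK(mp)^{-r}$ for $mp\ge3r/2$, and $\varepsilon=o((mp)^{-r})$ as $mp\to\infty$. In particular, for all sufficiently large $mp$,
\begin{equation}\label{eq:original}
  \err_{m,p}\le C_L\,K\,(mp)^{-r},\qquad C_L=W\prod_{l=1}^{L-1}\big[GW+(GW)^l\big].
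\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is the original statement, with scaling constant one. It covers both of its regimes, namely growing $m$ at fixed $p$ and growing $p$ at fixed $m$. Since the supremum runs over all graphs, it holds along any graph sequence.

\subsection{Polynomial Filters Alone Fail at a Discontinuity}\label{sec:lower}

Theorem~3 of \citet{geisler2024} uses Bernstein's inverse theorem to exclude every rate $p^{-\alpha}$ for purely spatial filters and a discontinuous target. The continuity of polynomials already excludes convergence altogether.

\begin{theorem}\label{thm:lower}
For every discontinuous filter $\hat g$ there is a $\delta>0$ with the following property. For every polynomial $q$, some weighted graph on four nodes and some $\mX\ne0$ satisfy $\|(q-\hat g)(\mL)\mX\|_\Fr\ge\delta\|\mX\|_\Fr$.
\end{theorem}

\section{Related Work}\label{sec:related}

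\textbf{Kernel proofs.} Lemmas~\ref{lem:path} and~\ref{lem:iterate} are classical statements that go back to \citet{jackson1912}. The iteration behind Lemma~\ref{lem:iterate} is also classical, as are the sharp constants of Favard and of Akhiezer and Krein \citep[see][]{devore1993}. The usual proof of Lemma~\ref{lem:path} convolves $f(\cos\theta)$ with a nonnegative trigonometric polynomial and estimates a moment of this kernel. Recent accounts include \citet[Appendix~C]{braverman2022} and \citet{shah2026}. Our window comes from this proof: Jackson's kernel is proportional to $|\sum_{|j|<k}(k-|j|)e^{\mathrm{i}jt}|^2$. Writing a kernel as a squared modulus and controlling its second moment through the coefficients is the idea behind the kernels of \citet{korovkin1960}, \citet{rivlin1981} and \citet{weisse2006}, and these are the closest precursors of our estimate. \citet{bojanic1969} give another short kernel proof.

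\textbf{Quadratic forms.} \citet{drucker2010} prove Jackson's theorem by averaging $f$ over the outcome of a quantum measurement whose probabilities are polynomials. They use phase estimation with a flat window and remove the resulting logarithm by taking a median of three runs. Formula \eqref{eq:idea} is an average of the same kind, for the observable $\mB$ in the state $\vv$. Quadratic forms also represent Bernstein polynomials as Berezin symbols \citep{zelditch2007}, and they appear in the Korovkin theory of Toeplitz matrices \citep{kumar2012}. Windowed plane waves are the standard Weyl sequences of spectral theory. We are not aware of an earlier proof of Jackson's inequality through \eqref{eq:idea}.

\textbf{Network construction.} Canceling the error on the band, distributing the factors of a polynomial over layers, passing through ReLUs with $\sigma(t)-\sigma(-t)=t$, and the induction over layers all come from \citet{geisler2024}. They match the target on the band by shifting the factors until these have no zeros there and then dividing by their product. Our choice of responses makes both steps unnecessary.

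\section{Discussion}\label{sec:discussion}

The proof saves work at the one hard step of the theorem. A kernel proof sets up a convolution on the circle, shows that it returns an algebraic polynomial, and evaluates or estimates two integrals, the mass and a moment of the kernel. Here these are replaced by the identity $\sum_{|j|<k}(k-|j|)=k^2$ and the fact that neighboring amplitudes differ by one. The Lipschitz condition is used directly on the eigenvalues of $\mB$, which never have to be computed. The price is a larger constant (\S\,\ref{app:limitations}), whose value the original theorem leaves open.

\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:path}}

\begin{proof}
Put $k=\lfloor N/2\rfloor+1$, so that $2k-2\le N$ and $2k\ge N+1$. Let $\mB$ be half the adjacency matrix of the path on the $2k-1$ vertices $|j|<k$. It is symmetric and nonnegative with row sums at most one, so its spectrum lies in $[-1,1]$. Thus $\mF=f(\mB)$ is a well-defined real symmetric matrix. Put $a_j=k-|j|$. For $x=\cos\theta$, define $\vv$ by $v_j=a_je^{\mathrm{i}j\theta}$, $|j|<k$.

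The norm $\|\vv\|^2=\sum_ja_j^2$ does not depend on $\theta$. By the symmetry of $\mF$,
\[
  \vv^*\mF\vv=\sum_{j,l}a_ja_lF_{jl}\cos\big((j-l)\theta\big).
\]
Since $\cos(t\theta)$ is a real polynomial of degree $|t|$ in $\cos\theta$ for each integer $t$, the quotient $q(x)=\vv^*\mF\vv/\|\vv\|^2$ is a real polynomial of degree at most $2k-2$.

Because $a_{\pm k}=0$, we have at every vertex, including the two ends,
\[
  \big((\mB-x\mI)\vv\big)_j=\tfrac12e^{\mathrm{i}j\theta}\big[(a_{j+1}-a_j)e^{\mathrm{i}\theta}+(a_{j-1}-a_j)e^{-\mathrm{i}\theta}\big].
\]
This has modulus at most one, so $\|(\mB-x\mI)\vv\|\le\sqrt{2k-1}$. On the other hand, $\sum_ja_j=k^2$ and Cauchy--Schwarz give $\|\vv\|\ge k^2/\sqrt{2k-1}$.

Each eigenvalue $\mu$ of $\mB$ satisfies $|f(\mu)-f(x)|\le K|\mu-x|$. Expanding $\vv$ in an orthonormal eigenbasis yields $\|(\mF-f(x)\mI)\vv\|\le K\|(\mB-x\mI)\vv\|$. Therefore
\[
  |q(x)-f(x)|=\frac{|\vv^*(\mF-f(x)\mI)\vv|}{\|\vv\|^2}
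  \le K\,\frac{\|(\mB-x\mI)\vv\|}{\|\vv\|}
  \le K\,\frac{2k-1}{k^2}\le\frac{4K}{N+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:iterate}}

\begin{proof}
The increasing affine map from $[-1,1]$ onto $J$ has slope at most one, so Lemma~\ref{lem:path} also holds on $J$. The inequality is trivial for $r=0$, so let $r\ge1$. For any polynomial $P$ of degree at most $N$,
\[
  E_N(f)=E_N(f-P)\le\frac{4}{N+1}\max_J|f'-P'| .
\]
Minimizing over $P$ gives $E_N(f)\le\frac4{N+1}E_{N-1}(f')$. Apply this $r$ times, and use $4e<11$ together with
\[
  (N+1)N\cdots(N-r+2)=r!\binom{N+1}{r}\ge\Big(\frac re\Big)^r\Big(\frac{N+1}{r}\Big)^r .
\]
The zero polynomial shows that $E_{N-r}(f^{(r)})\le\max_J|f^{(r)}|$. Finally, $f^{(r)}$ is a uniform limit of piecewise linear functions. These are Lipschitz, so Lemma~\ref{lem:path} gives $E_{N-r}(f^{(r)})\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

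\begin{proof}
Let $q$ attain $E_p(\hat g)$. Let $s$ equal $\hat g-q$ on the band and zero elsewhere. Then $s+q-\hat g$ vanishes on the band and is at most $E_p(\hat g)$ in absolute value outside it. Apply \eqref{eq:norm} and Lemma~\ref{lem:iterate}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

\begin{proof}
\textbf{One block.} Consider an IGNN layer with filter $\hat g$ and weight $\mW$. Let $Q$ attain $E_N(\hat g)$, and let $\tilde g$ equal $\hat g$ on the band and $Q$ outside it. Then $\|\tilde g-\hat g\|_\infty\le\varepsilon$. We show that $m+1$ layers compute $\mH\mapsto\sigma(\tilde g(\mL)\mH\mW)$ exactly.

Pair the conjugate roots of $Q$, pair its real roots as far as possible, and pad with constants. This writes $Q$ as a product of $m\lfloor p/2\rfloor$ real polynomials of degree at most two. Grouping them gives $Q=q_1\cdots q_m$ with $\deg q_j\le p$. Define $h_j=q_j$ outside the band. On the band, define $h_1=\hat g$ and $h_2=\dots=h_m=1$. Then $h_1\cdots h_m=\tilde g$, and each $s_j=h_j-q_j$ is a spectral filter.

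Let $\mR=\big(\begin{smallmatrix}\mI\\-\mI\end{smallmatrix}\big)$, where the size of $\mI$ is the output width of $\mW$. Put $\mM_1=\mW$ and $\mM_j=\mR$ for $j>1$. For $1\le j\le m$, layer $j$ uses $s_j$, $q_j$ and the block matrices
\[
  \mW_{\mathrm{spec}}=\begin{pmatrix}\mM_j&\bm0\end{pmatrix},\qquad
  \mW_{\mathrm{spat}}=\begin{pmatrix}\mM_j&-\mM_j\end{pmatrix}.
\]
Denote its input by $\mH_{j-1}$, with $\mH_0=\mH$, and put $\mY=\mH_{j-1}\mM_j$. By \eqref{eq:layer}, its output is
\[
  \mH_j=\Big(\,s_j(\mL)\mY+\sigma\big(q_j(\mL)\mY\big)\qquad\sigma\big(-q_j(\mL)\mY\big)\,\Big).
\]
Since $\sigma(t)-\sigma(-t)=t$, we get $\mH_j\mR=h_j(\mL)\mH_{j-1}\mM_j$. Hence $\mH_m\mR=\tilde g(\mL)\mH\mW$. A final layer with $s=0$, $q=1$ and $\mW_{\mathrm{spat}}=\mR$ applies $\sigma$ to this matrix. No parameter depends on the graph.

\textbf{Stacking blocks.} Replace each IGNN layer by its block, and fix a graph and an input with $\|\mX\|_\Fr>0$. Let $e_l$ be the Frobenius distance between the two networks after $l$ blocks, divided by $\|\mX\|_\Fr$. The ReLU is $1$-Lipschitz and fixes zero. Thus \eqref{eq:norm} gives $\|\mH^{(l)}\|_\Fr\le(GW)^l\|\mX\|_\Fr$. Changing first the input of block $l$ and then its filter, we obtain
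\[
  e_0=0,\qquad e_l\le W(G+\varepsilon)\,e_{l-1}+\varepsilon W(GW)^{l-1}.
\]
The sequence $W^l[(G+\varepsilon)^l-G^l]$ satisfies this recursion with equality, which proves \eqref{eq:deep}.

\textbf{The rate.} As $p\ge2$, we have $N\ge2mp/3$. Both claims about $\varepsilon$ now follow from Lemma~\ref{lem:iterate}. The right side of \eqref{eq:deep} is at most $LW^L(G+\varepsilon)^{L-1}\varepsilon=o((mp)^{-r})$, which proves \eqref{eq:original} if $C_LK>0$. If $C_LK=0$, then $W=0$, $G=0$ or $K=0$. In the last two cases $\varepsilon=0$ once $N\ge r$. So in all three cases the right side of \eqref{eq:deep} vanishes for large $mp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Choose $\delta>0$ and points $\lambda_j\to\lambda_0$ in $[0,2]$ with $|\hat g(\lambda_j)-\hat g(\lambda_0)|\ge3\delta$ for all $j\ge1$. Given $q$, take $j$ so large that $|q(\lambda_j)-q(\lambda_0)|\le\delta$. Then $|q(\lambda)-\hat g(\lambda)|\ge\delta$ for some $\lambda\in\{\lambda_0,\lambda_j\}$.

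On four nodes, give the edges $\{1,2\}$ and $\{3,4\}$ weight $\lambda/2$, and the edges $\{2,3\}$ and $\{4,1\}$ weight $1-\lambda/2$. All degrees equal one, and $\bm u=(1,-1,-1,1)^\top$ satisfies $\mL\bm u=\lambda\bm u$. Take every column of $\mX$ to be $\bm u$.
\end{proof}

\section{Further Remarks}\label{app:remarks}

\textbf{Odd orders.} The original proof uses that every real polynomial of degree $mp$ is a product of $m$ real polynomials of degree at most $p$. This fails for odd $p$, since $\lambda^6+1$ is not a product of two real cubics. Working with degree $2m\lfloor p/2\rfloor$ closes the gap and affects only the constant.

\textbf{Parametrized spectral filters.} Like the original proof, ours lets a spectral filter take any prescribed values on the band. Suppose that a parametrization only approximates those values uniformly. Then the filter $s+q$ in Theorem~\ref{thm:linear} and the finite product of bounded filters $h_1\cdots h_m$ in Theorem~\ref{thm:deep} change by arbitrarily little. The bounds hold up to an arbitrarily small additive term.

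\textbf{Several filters per layer.} If both networks may use one filter per channel, the construction applies to each column separately, because a block applies $\mW$ before any filter. The two copies of a channel share their filters, and \eqref{eq:norm} holds with the maximum over channels.

\textbf{Directed graphs.} Theorems~\ref{thm:linear} and~\ref{thm:deep} use only that $\mL$ is Hermitian with spectrum in $[0,2]$. They therefore hold for the normalized magnetic Laplacian, with $\sigma$ acting on real and imaginary parts.

\section{Limitations}\label{app:limitations}

We have not optimized constants. The factor $4$ in Lemma~\ref{lem:path} can be replaced by $\pi/2$ using the theorem of Favard, Akhiezer and Krein.

The bound \eqref{eq:deep} is uniform over all IGNNs with given $L$, $G$, $W$ and $K$. To first order in $\varepsilon$, it equals $LW^LG^{L-1}\varepsilon$, and this coefficient is also what the induction step of \citet{geisler2024} produces. For $GW\ge1$ it is at most $C_L$, because each factor of the product in \eqref{eq:original} is at least $2GW$. For $GW<1$ it can exceed $C_L$. We obtain $C_L$ in all cases from $\varepsilon=o((mp)^{-r})$, so the threshold on $mp$ in \eqref{eq:original} may depend on the IGNN, though never on the graph. This is what the original statement asks for, as it is asymptotic for a fixed IGNN. We do not claim \eqref{eq:original} with a threshold that is uniform over IGNNs.

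\end{document}
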